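# Optimizing over Any Norm Ball with Few Unique Candidates: Beyond Kernels and Below the Information Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process (GP) optimization can be run on $\widetilde O(\gamma_T)$ unique candidates, where $\gamma_T$ is the maximum information gain. We ask how many are really needed, and whether a GP is needed at all. We give one meta-algorithm for every symmetric convex class of objectives on a finite candidate set. Whenever a regret $R\ge\sqrt T$ is attainable, it attains $\widetilde O(R)$ with $\widetilde O(R^2/T)$ candidate switches.

For every kernel it also competes with the most frugal policy. If regret $R$ is attainable with $Q$ unique candidates, it switches only $\widetilde O(Q^2)$ times. A non-adaptive linear design problem therefore determines $Q$ up to a square and logarithmic factors, and we show that the square is sharp. We also prove that every kernel requires $\widetilde\Omega(\gamma_{(T/R)^2})$ unique candidates. This is tight for linear objectives on random candidates in dimension $D$. There, near-minimax regret takes $\widetilde\Theta(\min\{D,T/D\})$ unique candidates, which can be exponentially fewer than $\gamma_T$.

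## 1 Introduction

In noisy black-box optimization, a learner knows a set $\mathcal A$ of $N$ candidates and a class $\mathcal F$ that contains the objective $f$. At each of $T$ steps it:

1. picks $x_t\in\mathcal A$;
2. observes $y_t=f(x_t)+\zeta_t$, with independent noise $\zeta_t\sim\mathcal N(0,1)$.

Its regret is $R_T=\sum_t(\max f-f(x_t))$.

Repeating an experiment is often much cheaper than preparing a new one, so the numbers of *unique candidates* and of *switches* matter too. Calandriello, Carratino, Lazaric, Valko and Rosasco [6] showed that both can be held to $\widetilde O(\gamma_T)$ when $\mathcal F$ is a ball in a reproducing kernel Hilbert space (RKHS). Their rule repeats a candidate for a time inversely proportional to its GP posterior variance. Throughout, $\widetilde O$ and $\widetilde\Omega$ hide powers of $\log(NT)$.

This leaves two questions. Is replication still almost free when the class has no Hilbert structure, and hence no posterior variance? And for a given kernel, is $\gamma_T$ the right number?

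### 1.1 Approaches to optimization with few candidates

**Rare switching** for linear bandits goes back to Abbasi-Yadkori et al. [1]. For kernels, the frequentist regret bound of [6] is $\widetilde O(\gamma_T\sqrt T)$. Bogunovic et al. [5] combine rare switching with elimination and reach $\widetilde O(\sqrt{T\gamma_T})$ on finite sets, again with $\widetilde O(\gamma_T)$ unique candidates. Ma and Scarlett [16] prove a general regret lower bound of that order. Switching budgets for independent arms are studied in [18], and replication in GP regression in [4].

**Beyond kernels**, Kong et al. [13] bound both policy switches and regret through the eluder dimension, which need not reflect the minimax regret. Methods based on the decision-estimation coefficient come close to the minimax regret of convex classes [8, 10], but they draw a fresh candidate at every step.

### 1.2 Contributions

We introduce a meta-algorithm, MINI-MC, that uses Monte Carlo estimates from a few random, heavily replicated candidates. It gives three results.

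- **Every norm ball.** Any attainable regret $R\ge\sqrt T$ is matched up to logarithms with $\widetilde O(R^2/T)$ switches (Theorem 4.1). For kernels this recovers the count $\widetilde O(\gamma_T)$.
- **Every kernel.** The same algorithm uses at most the square of the number of unique candidates that *any* policy needs, up to logarithms (Theorem 4.1). That number is always $\widetilde\Omega(\gamma_{(T/R)^2})$ (Theorem 4.6).
- **Below the information gain.** For linear objectives on random candidates we determine the trade-off between regret and unique candidates. It meets the lower bound (Theorem 4.7).

Several ingredients are borrowed. Perturbing a reference objective after fixing the policy is the lower-bound method behind [8, 10]. The passage from two-point bounds to linear estimators follows Donoho [9]. Camilleri et al. [7] use importance weights and robust means in kernel bandits, and repeated Monte Carlo correction of a residual appears in [14, 20]. Mathé [17] showed that randomization helps uniform approximation from linear measurements, and Heinrich [11] used Gaussian measures to limit that help. Our example for the square adapts an idea of Heinrich [12].

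## 2 Preliminaries

**Notation.** We assume $N,T\ge2$ and write $\lesssim$ for inequality up to a universal constant. Functions on $\mathcal A$ are treated as vectors, and inequalities between them hold pointwise. The gap of $x$ under $g$ is $\Delta_g(x)=\max g-g(x)$.

**Classes.** Unless stated otherwise, $\mathcal F\subseteq[-1,1]^{\mathcal A}$ is compact, convex and symmetric. It is then the unit ball of a norm $\|\cdot\|_{\mathcal F}$ on its span. Its *type-2 constant* $\tau$ is the least number such that
$$\mathbb E\Big\|\sum_i G_ih_i\Big\|_{\mathcal F}^2\le\tau^2\sum_i\|h_i\|_{\mathcal F}^2$$
for all finite families $(h_i)$ and independent standard Gaussians $G_i$. A class defined by $M$ linear inequalities has $\tau^2\lesssim\log(2M)$, by the Gaussian maximal inequality. This covers bounded Lipschitz functions for any metric on $\mathcal A$.

**Kernels.** A kernel class is $\{\langle\theta,\varphi(\cdot)\rangle:\|\theta\|\le1\}$, where $\|\varphi(x)\|\le1$. It has $\tau\le1$. Its maximum information gain is
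$$\gamma_n=\max_{x_1,\dots,x_n}\tfrac12\log\det\Big(I+\sum_i\varphi(x_i)\varphi(x_i)^\top\Big).$$

**Benchmarks.** A number $R$ is *attainable* if some randomized policy has $\sup_{f\in\mathcal F}\mathbb E_fR_T\le R$. We let $Q(R)$ be the infimum, over such policies, of the worst-case expected number of unique candidates. These policies may be fully adaptive and may switch at every step.

## 3 Optimization With Few Random Candidates

### 3.1 Replicated designs

Given a reference $g\in\mathcal F$, a scale $a>0$ and an accuracy $\varepsilon>0$, put
$$v=1+\Delta_g/a,\qquad X=\{x:\Delta_g(x)\le a\},\qquad \mathcal L=\{h\in\mathcal F:|h|\le64\,\varepsilon\sqrt v\}.$$
Here $v$ prices evaluations, $X$ holds the promising candidates, and $\mathcal L$ holds the residuals that we must be able to estimate.

**Definition 3.1.** A *replicated design* of size $q$ for $(g,a,\varepsilon)$ is a random list of at most $q$ candidates $z_i$, with real multiplicities $m_i>0$ and weights $w_i(x)$. It must always satisfy $\sum_im_iv(z_i)\le T$, and
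$$\mathbb E\Big[\Big(\sum_iw_i(x)h(z_i)-h(x)\Big)^2+\sum_i\frac{w_i(x)^2}{m_i}\Big]\le\varepsilon^2\qquad\text{for all }x\in X,\ h\in\mathcal L. \tag{1}$$
The *design number* $q_\varepsilon$ is the least $q$ for which such a design exists for all $g\in\mathcal F$ and $a\ge\varepsilon$.

The left side of (1) is the mean squared error of a linear estimator that sees each $h(z_i)$ with noise variance $1/m_i$. It is averaged over the design *before* $h$ is chosen. A GP posterior variance instead controls the worst $h$ for the realized design. This difference is what allows $q_\varepsilon\ll\gamma_T$.

### 3.2 A meta-algorithm built on replicated designs

Set $J=\lceil\log_2T\rceil+2$, $L=\lceil2\log_2(NT^2)\rceil$ and $a_{\min}=128\,\varepsilon\sqrt{LJ}$.

**Algorithm 1 (MINI-MC with accuracy $\varepsilon$).** Start from $g=0$ and $a=1$. While $a>a_{\min}$, run the following phase.

1. For $j=0,\dots,J-1$, put $a_j=2^ja$ and $\lambda_j=\sqrt{aa_j}/(64\varepsilon)$. Draw $L$ independent copies of a smallest replicated design for $(g,a_j,\varepsilon)$.
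2. In each copy, evaluate each $z_i$ for $\lceil m_i/\lambda_j^2\rceil$ consecutive steps. Let $\bar y_i$ be the average feedback.
3. For each $x$, take the least $j$ with $\Delta_g(x)\le a_j$. Let $\hat f(x)$ be the median, over the $L$ copies for this $j$, of
$$g(x)+\sum_iw_i(x)\big(\bar y_i-g(z_i)\big).$$
4. Put $\eta=\sqrt{a(a+\Delta_g)}$. Replace $g$ by any $g'\in\mathcal F$ with $|g'-\hat f|\le\eta/16$, if one exists. Halve $a$.

After the last phase, play a maximizer of $g$. Stop whenever $T$ steps have elapsed.

Each phase is a single batch. The algorithm depends only on $\mathcal F$, $T$ and $\varepsilon$.

## 4 Regret and switching meta-analysis

**Theorem 4.1.** There is a universal constant $C_*$ with the following property. Let $R\ge\sqrt T$ be attainable for $\mathcal F$, and let $\varepsilon=C_*R/T$. Then
$$q_\varepsilon\lesssim\min\Big\{\frac{R^2}{T},\ (\tau^2+\log N)\,Q(R)^2\Big\}.$$
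For every $f\in\mathcal F$, MINI-MC satisfies
$$\mathbb E R_T\lesssim R\sqrt{\log T\,\log(NT)}.$$
On every run it uses $O(q_\varepsilon\log(NT)\log^2T)$ switches and unique candidates, in $O(\log T)$ batches.

For every kernel, the theorem gives a factor $\Lambda=\operatorname{polylog}(NT)$ such that
$$Q(\Lambda R)/\Lambda\ \le\ q_\varepsilon\ \le\ \Lambda\,Q(R)^2. \tag{2}$$
So adaptivity and nonlinear estimation together can save at most a square root over the design number.

Since $R^2/T\le R$ for $R\le T$, the theorem also shows that a unit cost per switch is free, up to logarithms, on every symmetric convex class with minimax regret at least $\sqrt T$.

Theorem 4.1 follows by combining Lemmas 4.2, 4.3 and 4.5. All proofs are in the appendix.

### 4.1 From designs to regret

**Lemma 4.2.** Suppose $\varepsilon\ge T^{-1/2}$ and $q_\varepsilon\lesssim\varepsilon^2T$. Then MINI-MC has $\mathbb ER_T\lesssim\varepsilon T\sqrt{LJ}$. It uses at most $q_\varepsilon LJ^2$ switches and $J+1$ batches.

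The proof maintains $|f-g|\le\sqrt{a(a+\Delta_g)}$ at every candidate. On poor candidates, this is more accuracy than elimination would need. The surplus keeps the Monte Carlo variance small when those candidates are later sampled for information. This lemma only needs independent centered noise of variance at most one.

### 4.2 From policies to designs

In this subsection, $R\ge\sqrt T$ is attainable and $\rho=R/T$.

**Lemma 4.3.** If $\varepsilon\ge20\rho$, then $q_\varepsilon\lesssim R^2/T$.

The second bound needs a measure of how visible a signal $s$ is against a Gaussian background with covariance $C$. For a set $S$ with multiplicities $m$, written $\xi=(S,m)$, define
$$\|s\|_{\xi,C}^2=s_S^\top\big(C_{SS}+\operatorname{diag}(1/m)\big)^{-1}s_S=\sup_{w\in\mathbb R^S\setminus\{0\}}\frac{\langle w,s_S\rangle^2}{w^\top C_{SS}w+\sum_zw(z)^2/m(z)}. \tag{3}$$
It is zero when $S$ is empty.

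**Lemma 4.4.** Suppose a policy attains $R$ with at most $q$ expected unique candidates on every $f\in\mathcal F$. Fix $g\in\mathcal F$ and $a\ge4\rho$. Let $b\sim\mathcal N(0,C)$ satisfy
$$\mathbb E\|b\|_{\mathcal F}^2\le\frac1{128},\qquad C(z,z)\le\frac{\rho^2v(z)}{2\log(64N)}\quad\text{for all }z. \tag{4}$$
Then there is a random $\xi=(S,m)$, with $|S|\le16q$ and $\sum_zm(z)v(z)\le25T$, such that
$$\mathbb P\big(\|s\|_{\xi,C}>1/2\big)\ge2/5$$
for every $s\in\mathcal F/4$ with $\max_Xs\ge21\rho$.

**Lemma 4.5.** If $\varepsilon\ge C_*\rho$, then $q_\varepsilon\lesssim(\tau^2+\log N)\,Q(R)^2$.

*Sketch of proof.* By duality, it suffices to reduce a posterior variance when each target $x$ has its own GP prior. Lemma 4.4 handles the average of these priors. On $q$ points, a typical prior is dominated by $O(q)$ times the average. So one draw, with its multiplicities divided by about $q$, removes about a $1/q$ fraction of the variance. Repeating this about $q$ times uses $q^2$ candidates and preserves the evaluation budget.

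### 4.3 Instantiating the analysis for kernels

**Theorem 4.6.** For every kernel and every attainable $R\in[\sqrt T,T]$,
$$Q(R)\gtrsim\frac{\gamma_n}{\log N\,\log(2n)},\qquad n=\lceil T^2/R^2\rceil.$$

At regret $\widetilde O(\sqrt{T\gamma_T})$, the necessary number of unique candidates thus lies between $\gamma_{T/\gamma_T}$ and $\gamma_T$, up to logarithms. Generic linear problems sit at the lower end.

**Theorem 4.7.** Let $C$ be a large universal constant. Draw $N\ge CD$ candidates independently and uniformly from $\{\pm D^{-1/2}\}^D$, and take $\varphi(x)=x$. With probability $1-O(1/N)$, the following hold whenever $C\sqrt{DT\log(NT)}\le R\le T$.

1. MINI-MC with $\varepsilon=R/T$ has regret $\widetilde O(R)$ and makes $\widetilde O(\min\{D,T^2/R^2\})$ switches.
2. $Q(R)=\widetilde\Omega(\min\{D,T^2/R^2\})$.
3. $\gamma_T\gtrsim D$, and every attainable $R'\ge\sqrt T$ satisfies $R'\ge\sqrt{DT}/20$.

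For example, let $N$ be polynomial in $D$. If $D=T^{0.9}$, near-minimax regret takes about $T^{0.1}$ unique candidates, while $\gamma_T\gtrsim T^{0.9}$. If $T=D\log^cD$ for a large constant $c$, polylogarithmically many give regret $o(T)$.

The GP posterior cannot certify this. With at most $D/2$ unique candidates, its variance averaged over $\mathcal A$ is still at least $1/4$ (Appendix A.6).

### 4.4 Sharpness

**Proposition 4.8.**

(a) *The count $R^2/T$ can be necessary.* For the identity kernel with $N/T$ below a small constant, regret $O(\sqrt{NT})$ is attainable and $Q(T/2)\ge N/2$.

(b) *The square in (2) is necessary.* Fix $c\in(0,1]$. For every $\varepsilon\le1/16$, some kernel on $\operatorname{poly}(1/\varepsilon)$ candidates has $q_\varepsilon\gtrsim\varepsilon^{-4}$, while $Q(c\varepsilon T)=O_c(\varepsilon^{-2}\log(1/\varepsilon))$ for all large $T$.

(c) *Convexity and symmetry are both necessary.* For large $T$ there is a convex class with minimax regret $O(\sqrt T)$ on which every policy limited to $\lfloor T^{1/3}\rfloor/2$ unique candidates has worst-case regret at least $T^{2/3}/2$. The same holds for a symmetric non-convex class.

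## 5 Conclusions, limitations and open questions

Replication is almost free on every symmetric convex class, and the attainable regret alone says how many switches suffice. For kernels, the information gain is an upper bound that can be very loose.

The characterization (2) is polynomial rather than tight, and Proposition 4.8(b) shows that a tight one needs a different quantity. The candidate set is finite, and the factors of $\log N$ matter when it is exponentially large. The class and the horizon must be known.

Our guarantees count evaluations and switches, not running time. The designs of Lemma 4.3 come from a convex feasibility problem in $O(N^2)$ variables, namely (6) below. We know no efficient way to find those of Lemma 4.5 for a general kernel.

## A Proofs of Section 4

### A.1 Proof of Lemma 4.2

If $a_{\min}\ge1$ there are no phases, and $R_T\le2T\le2a_{\min}T$. So assume $a_{\min}<1$.

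The number of phases is $H\le1+\log_2(1/a_{\min})\le J$. Each has at most $q_\varepsilon LJ$ list entries, which gives the bounds on switches and batches. Since $a>T^{-1/2}$ in every phase, we have $a_{J-1}\ge2$, so step 3 is well defined.

We analyze the run without stopping it at time $T$. Gaps are nonnegative, so $R_T$ is at most the regret of all phases plus $T$ times the gap of the final candidate.

**The invariant.** We show that, with high probability,
$$|f-g|\le\eta=\sqrt{a(a+\Delta_g)} \tag{5}$$
holds initially and after every phase. Initially $g=0$ and $\eta=1$, so it holds.

Assume (5) at the start of a phase, and let $v_j=1+\Delta_g/a_j$. We have $\lambda_j\ge2$ and $\eta^2\le aa_jv_j$. Hence $h=(f-g)/\lambda_j$ lies in $\mathcal F$ and satisfies $|h|\le64\varepsilon\sqrt{v_j}$.

The noise in $\bar y_i$ has variance at most $\lambda_j^2/m_i$. For the index $j$ used at $x$, we have $a_j\le2(a+\Delta_g(x))$. By (1), each copy therefore estimates $f(x)$ with mean squared error at most
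$$\lambda_j^2\varepsilon^2=aa_j/4096\le\eta(x)^2/2048.$$

A copy errs by more than $\eta(x)/16$ with probability at most $1/8$. The median does so with probability at most $2^L8^{-L/2}\le1/(NT^2)$. So with probability at least $1-T^{-2}$, the function $f$ is feasible in step 4, and then $|g'-f|\le\eta/8$.

On this event $|g'-g|\le9\eta/8$. Compare $x$ with a maximizer of $g$ and use $\eta\le a+\Delta_g/2$:
$$\Delta_{g'}(x)\ge\Delta_g(x)-\tfrac98\big(2a+\tfrac12\Delta_g(x)\big)=\tfrac7{16}\Delta_g(x)-\tfrac94a.$$
With $a'=a/2$, this gives $a+\Delta_g\le13(a'+\Delta_{g'})$. Hence $\eta^2\le26\,a'(a'+\Delta_{g'})$, and (5) holds for $(g',a')$.

The invariant thus holds throughout with probability at least $1-J/T^2$. Its failure contributes $O(1)$ to the expected regret.

**The regret.** Let $x^\star$ maximize $f$. By (5),
$$\Delta_f(x)\le\Delta_g(x)-\Delta_g(x^\star)+\eta(x^\star)+\eta(x)\le2\big(a+\Delta_g(x)\big).$$
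So the final candidate has gap at most $2a_{\min}$. Also $\Delta_f\le2a_jv_j$ for every $j$, so before rounding, one copy costs at most
$$2a_jT/\lambda_j^2=2\cdot64^2\varepsilon^2T/a.$$
The sum of $1/a$ over the phases is at most $2/a_{\min}$. All copies together therefore cost at most $a_{\min}T$.

Rounding adds at most $2q_\varepsilon LJH\lesssim a_{\min}^2TH\lesssim a_{\min}T$. ∎

### A.2 Proof of Lemma 4.3

Fix $g\in\mathcal F$ and $a\ge\varepsilon$. Put $g_0=(\rho/a)g\in\mathcal F/2$, so that $\Delta_{g_0}=\rho(v-1)$.

Run a policy attaining $R$ on $g_0$, and let $n(z)$ be the expected number of evaluations of $z$. Then $\sum_z n(z)=T$ and $\sum_z n(z)v(z)\le2T$. Write $\|h\|_n^2=\sum_zn(z)h(z)^2$.

**A two-point inequality.** Let $x\in X$, and let $h\in\mathcal F/2$ satisfy $\|h\|_n\le1/2$. On the objective $g_0+h\in\mathcal F$,
$$R_T\ge T(h(x)-\rho)-\sum_t|h(x_t)|.$$
Under $g_0$, the last sum has mean at most $\sqrt T\|h\|_n\le\rho T/2$. So it is at most $2\rho T$ with probability at least $3/4$.

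The Kullback–Leibler divergence of the transcript under $g_0$ from the transcript under $g_0+h$ is $\|h\|_n^2/2\le1/8$. By Pinsker's inequality, the same event has probability at least $1/2$ under $g_0+h$. Hence $\rho T\ge T(h(x)-3\rho)/2$, that is, $h(x)\le5\rho$.

Applying this to $h/(2\max\{1,\|h\|_n\})$ gives
$$h(x)\le10\rho\max\{1,\|h\|_n\}\qquad\text{for all }h\in\mathcal F,\ x\in X. \tag{$*$}$$

**A linear estimator.** Let $W$ range over vectors supported on $\{n>0\}$ with $\sum_zW(z)^2/n(z)\le100\rho^2$. Then $\max_W\langle W,h\rangle=10\rho\|h\|_n$, so $(*)$ gives
$$\max_{h\in\mathcal F}\min_W\big(h(x)-\langle W,h\rangle\big)\le10\rho.$$
Both sets are compact and convex, so we may exchange the maximum and the minimum. Using the symmetry of $\mathcal F$, we obtain vectors $W_x$, for $x\in X$, such that
$$\sum_zn(z)v(z)\le2T,\qquad\sum_z\frac{W_x(z)^2}{n(z)}\le100\rho^2,\qquad\max_{h\in\mathcal F}|h(x)-\langle W_x,h\rangle|\le10\rho. \tag{6}$$

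**Sampling.** Draw $z_1,\dots,z_q$ independently from $p=nv/Z$, where $Z=\sum_zn(z)v(z)$. Put
$$m_i=\frac{T}{q\,v(z_i)},\qquad w_i(x)=\frac{W_x(z_i)}{q\,p(z_i)}.$$
Then $\sum_im_iv(z_i)=T$. For $h\in\mathcal L$, the left side of (1) splits into three parts.

- The squared bias is at most $100\rho^2$.
- The noise term equals $(Z/T)\sum_zW_x(z)^2/n(z)\le200\rho^2$.
- The sampling variance is at most $q^{-1}\sum_zW_x(z)^2h(z)^2/p(z)\le200\cdot64^2\varepsilon^2\rho^2T/q$.

The first two sum to at most $3\varepsilon^2/4$. The third is at most $\varepsilon^2/4$ for $q=\lceil800\cdot64^2\rho^2T\rceil$. ∎

### A.3 Proof of Lemma 4.4

Put $g_0=(\rho/a)g\in\mathcal F/4$. Let $\mathbb P_s$ describe the policy run on $g_0+b+s$, where $b$ is drawn once at the start. Let $\xi$ record its unique candidates and their counts.

By (4), Markov's inequality and a Gaussian tail bound, the event
$$E=\{b\in\mathcal F/2,\ |b|\le\rho\sqrt v\}$$
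has probability at least $15/16$. On $E$ the objective belongs to $\mathcal F$, so $\mathbb P_s(E,\ R_T\ge16R)\le1/16$ for every $s\in\mathcal F/4$.

Let a bar denote the average over the $T$ plays. On $E$ we have $|\bar b|\le\rho\sqrt{\bar v}$. Since $v\le2$ on $X$, comparing the plays with any $x\in X$ gives
$$R_T/T\ge s(x)-\bar s+\rho\big(\bar v-\sqrt{\bar v}-4\big). \tag{7}$$

**The run is affordable under $\mathbb P_0$.** By (7) with $s=0$, on $E$ the inequality $\bar v>25$ forces $R_T\ge16R$. Also $\mathbb P_0(E,\ |S|>16q)\le1/16$. Therefore
$$\mathbb P_0(\bar v>25\text{ or }|S|>16q)\le3/16. \tag{8}$$

**The signal is visible under $\mathbb P_s$.** Suppose $s(x)\ge21\rho$ for some $x\in X$. Take $w=m/T$ in (3). Then $w^\top C_{SS}w\le\rho^2\bar v$ and $\sum_zw(z)^2/m(z)=1/T\le\rho^2\bar v$.

If $\|s\|_{\xi,C}\le1/2$, it follows that $\bar s\le\rho\sqrt{\bar v}$. On $E$, (7) then gives $R_T/T\ge s(x)-5\rho\ge16\rho$. Hence
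$$\mathbb P_s(\|s\|_{\xi,C}\le1/2)\le1/8.$$

**Change of measure.** For a sequence $x_1,\dots,x_t$ with counts $\xi_t$, let $UU^\top$ be the Cholesky factorization of $[C(x_i,x_j)]_{i,j\le t}+I$. Let $\mathbf s=(s(x_i))_{i\le t}$. Merging repeated candidates in the variational form of (3) shows that
$$\|U^{-1}\mathbf s\|^2=\|s\|_{\xi_t,C}^2.$$
In particular, this quantity is nondecreasing in $t$.

The policy's choices depend only on past feedback and independent randomness, so they do not alter the Gaussian posterior of $b$. Given the past and $x_t$, the feedback $y_t$ is Gaussian with variance $U_{tt}^2$ under both $\mathbb P_0$ and $\mathbb P_s$. The two means differ by $U_{tt}(U^{-1}\mathbf s)_t$. The conditional divergence is therefore $(U^{-1}\mathbf s)_t^2/2$.

Halt the run just before any evaluation that would make $\|s\|_{\xi_t,C}>1/2$. By the chain rule, the halted transcripts have divergence at most $1/8$. By Pinsker's inequality, the probabilities of never halting differ by at most $1/4$. Thus
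$$\mathbb P_0(\|s\|_{\xi,C}\le1/2)\le3/8.$$

Finally, draw $\xi$ under $\mathbb P_0$, and replace it by the empty set on the event in (8). Its law does not depend on $s$, and it succeeds with probability at least $1-3/8-3/16>2/5$. ∎

### A.4 Proof of Lemma 4.5

Fix $g\in\mathcal F$ and $a\ge\varepsilon$. Take a policy attaining $R$ with at most $q=2Q(R)$ expected unique candidates. Assume $C_*\ge252$, and put
$$q'=16q,\qquad\ell=2\log(64N)+\tau^2,\qquad\beta=\frac{\rho^2}{64^2\varepsilon^2\ell}.$$

**Reduction to a Bayesian problem.** Consider deterministic weighted lists of size $O(\ell q^2)$ with $\sum_im_iv(z_i)\le T$. For each one, the bracket in (1) is a continuous loss on the compact set $X\times\mathcal L$.

We show that every probability measure on $X\times\mathcal L$ admits such a list with average loss at most $\varepsilon^2/2$. These measures form a weakly compact convex set. The minimax theorem then gives a finite mixture of lists with loss at most $\varepsilon^2$ everywhere, which is the required design.

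Fix a measure. Let $\nu$ be its marginal on $X$, and let $C_x^0=\mathbb E[hh^\top\mid x]$. The average loss at $x$ depends only on $C_x^0$. Its minimum over the weights is the posterior variance of $h(x)$ under the prior $\mathcal N(0,C_x^0)$, with noise variances $1/m_i$.

We build the list in rounds. Let $C_x\preceq C_x^0$ be the current posterior covariance, and set
$$\sigma_x^2=C_x(x,x),\qquad\Phi=\sum_x\nu(x)\sigma_x^2.$$
Initially $\Phi\le2\cdot64^2\varepsilon^2$. We stop once $\Phi\le\varepsilon^2/2$.

**The background for one round.** Put $\nu'(x)=\nu(x)\sigma_x^2/\Phi$ and $C=\beta\sum_x\nu'(x)C_x$. The matrix $C/\beta$ is dominated by a finite convex combination of matrices $hh^\top$ with $h\in\mathcal L$. Hence $C(z,z)\le\rho^2v(z)/\ell$.

Decreasing a Gaussian covariance cannot increase the expected squared norm, by Jensen's inequality. So $b\sim\mathcal N(0,C)$ has $\mathbb E\|b\|_{\mathcal F}^2\le\beta\tau^2\le1/128$. Thus (4) holds.

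Draw $\xi=(S,m)$ from Lemma 4.4, and draw $x\sim\nu'$ independently.

**The signal.** Since $\Phi>\varepsilon^2/2$, we have $\sigma_x>\varepsilon/3$ with probability at least $7/9$. For such $x$, let $r_x=C_x(\cdot,x)/\sigma_x$. By Cauchy–Schwarz, every vector $w$ satisfies
$$\langle w,r_x\rangle^2\le w^\top C_xw\le\max_{h\in\mathcal F}\langle w,h\rangle^2.$$
By separation, $r_x\in\mathcal F$.

The signal $s=(63\rho/\varepsilon)r_x$ therefore lies in $\mathcal F/4$, and $s(x)\ge21\rho$. By Lemma 4.4, with conditional probability at least $2/5$,
$$\|r_x\|_{\xi,C}\ge\frac{\varepsilon}{126\rho}. \tag{9}$$

**From the average prior to the individual prior.** For nonempty $S$, put $M=C_{SS}+\operatorname{diag}(1/m)$. Given $\xi$,
$$\mathbb E_x\operatorname{tr}\big(M^{-1}\beta(C_x)_{SS}\big)=\operatorname{tr}(M^{-1}C_{SS})\le q'.$$
By Markov's inequality, $\beta(C_x)_{SS}\preceq8q'M$ except with probability $1/8$. So this inequality and (9) hold together with probability at least $\frac79\cdot\frac25-\frac18>\frac16$.

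Thin the multiplicities to $m'=\beta m/(8q')$, and write $\xi'=(S,m')$. On the joint event,
$$(C_x)_{SS}+\operatorname{diag}(1/m')\preceq(16q'/\beta)M.$$
Appending $\xi'$ to the list reduces $\sigma_x^2$ by exactly $\sigma_x^2\|r_x\|_{\xi',C_x}^2$. On the joint event,
$$\|r_x\|_{\xi',C_x}^2\ge\frac{\beta}{16q'}\cdot\frac{\varepsilon^2}{126^2\rho^2}=\frac{c_1}{\ell q},$$
where $c_1>0$ is universal and does not depend on $C_*$.

Posterior variances never increase. By the definition of $\nu'$, some realization of $\xi'$ therefore multiplies $\Phi$ by at most $1-c_1/(6\ell q)$. Append that realization.

**Totals.** The process stops after $O(\ell q)$ rounds. Each round adds at most $q'$ entries, so the list has size $O(\ell q^2)$.

Each round adds at most $25T\beta/(8q')$ to $\sum_im_iv(z_i)$. The total is $O(\ell\beta T)=O(T\rho^2/\varepsilon^2)$, which is at most $T$ when $C_*$ is large enough. ∎

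### A.5 Proof of Theorem 4.6

Let the distribution $\nu$ maximize $\log\det V$, where $V=I+n\Sigma$ and $\Sigma=\mathbb E_\nu\varphi\varphi^\top$. Put $d=\operatorname{tr}(n\Sigma V^{-1})$. First-order optimality gives
$$\varphi(x)^\top V^{-1}\varphi(x)\le d/n\quad\text{for all }x,$$
with equality on the support of $\nu$.

For $0\le\lambda\le n$ we have $\log(1+\lambda)\le(1+\log(1+n))\,\lambda/(1+\lambda)$. Hence
$$2\gamma_n\le\log\det V\le(1+\log(1+n))\,d.$$
It remains to show that $q=2Q(R)\gtrsim d/\log N$. Since $q\ge1$, we may assume that $d$ exceeds a large constant. With $\rho=R/T$, note that $1\le\rho^2n\le2$.

Apply Lemma 4.4 with $g=0$, so that $v=1$ and $X=\mathcal A$. Let $\Gamma=V^{-1}n\Sigma V^{-1}$. Take the background $b=\langle\theta,\varphi(\cdot)\rangle$, where
$$\theta\sim\mathcal N(0,\beta\Gamma),\qquad\beta=\frac1{256\,d\log(64N)}.$$
Since $\operatorname{tr}\Gamma\le d$ and $\Gamma\preceq V^{-1}$, its covariance $C$ satisfies (4).

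For $x$ in the support of $\nu$, let $s_x=\alpha\langle V^{-1}\varphi(x),\varphi(\cdot)\rangle$ with $\alpha=21\rho n/d$. Then $s_x(x)=21\rho$ and
$$\|s_x\|_{\mathcal F}^2\le\alpha^2d/n\le882/d\le1/16.$$
Lemma 4.4 gives $\mathbb E\|s_x\|_{\xi,C}^2\ge1/10$ for each such $x$.

On the other hand, $\mathbb E_{x\sim\nu}s_xs_x^\top=\frac{\alpha^2}{n\beta}C$. So for every realization of $\xi$,
$$\mathbb E_{x\sim\nu}\|s_x\|_{\xi,C}^2\le\frac{\alpha^2}{n\beta}|S|\lesssim\frac{q\log N}{d}.$$
Comparing the two bounds proves the claim. ∎

### A.6 Proof of Theorem 4.7

We use two published facts.

- A $k\times D$ matrix $A$ of independent signs satisfies $\big|\|A\theta\|-\sqrt k\big|\lesssim\sqrt D+t$ for all unit vectors $\theta$, with probability at least $1-2e^{-t^2}$ [19, Theorem 4.6.1].
- Regret $O(\sqrt{DT\log(NT)})$ is attainable for linear objectives on $N$ candidates [15, Theorem 22.1].

**Geometry of the candidates.** Let $G=\sum_{z\in\mathcal A}zz^\top$. Apply the first fact to the whole set, with $t$ a small multiple of $\sqrt N$. Apply it also to every $k$-subset, with $t^2=(k+2)\log N$. With probability $1-O(1/N)$,
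$$\frac{N}{2D}I\preceq G\preceq\frac{2N}{D}I,\qquad\sum_{z\in S}h(z)^2\le C_1\Big(1+\frac{|S|\log N}{D}\Big) \tag{10}$$
for all $S\subseteq\mathcal A$ and $h\in\mathcal F$, where $C_1\ge1$ is universal.

Let $G_x=G-xx^\top$. Define $W_x(z)=z^\top G_x^+x$ for $z\ne x$, and $W_x(x)=0$. Under (10) we have $G_x\succeq\frac N{4D}I$, so $\langle W_x,h\rangle=h(x)$ for all $h\in\mathcal F$.

The vector $G_x^+z$ is independent of $x$. Hoeffding's inequality and a union bound show that, outside a further event of probability $O(1/N)$,
$$|W_x(z)|\le10\sqrt{D\log N}/N\quad\text{for all }x,z.$$

**Part 1.** Lemma 4.3 and the second fact give $q_\varepsilon\lesssim D\log(NT)\lesssim\varepsilon^2T$. By Lemma 4.2, this settles the case $\varepsilon^2<2C_1\log N/D$.

Otherwise, we show that also $q_\varepsilon\lesssim\varepsilon^{-2}\log N$. Fix $g$ and $a\ge\varepsilon$.

*Case $\max g>2a$.* Then $g>a$ on $X$, and (10) gives $|X|\le2C_1/\varepsilon^2\le D$. List each member of $X$ with multiplicity $T/(2|X|)$, and estimate it by its own average. The left side of (1) is at most $2D/T\le\varepsilon^2$.

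*Case $\max g\le2a$.* By (10), the average of $|g|$ over $\mathcal A$ is at most $\sqrt{2/D}\le a$. So the average of $v$ is at most $4$. Draw $q$ uniform candidates, and put $m_i=T/(qv(z_i))$ and $w_i(x)=NW_x(z_i)/q$. The estimator is unbiased, and the left side of (1) is at most
$$\frac Nq\sum_zW_x(z)^2h(z)^2+\frac NT\sum_zW_x(z)^2v(z)\le\frac{200\log N}{q}+\frac{400D\log N}{T}.$$
This is at most $\varepsilon^2$ for $q=\lceil400\,\varepsilon^{-2}\log N\rceil$. Lemma 4.2 completes Part 1.

**Parts 2 and 3.** By (10), the average squared distance of a candidate from any subspace of dimension at most $D/2$ is at least $1/4$. The posterior variance is at least the squared distance from the span of the evaluated candidates. Greedy selection therefore gives $\gamma_n\gtrsim\min\{n,D\}$. Part 2 follows from Theorem 4.6, and $\gamma_T\gtrsim D$ follows because $T\ge D$.

Now let $R'\ge\sqrt T$ be attainable. Take the counts $n(z)$ of Appendix A.2 for $g=0$, and put $V=I+\sum_zn(z)zz^\top$. Applying $(*)$ to the parameter $V^{-1}x/\sqrt{x^\top V^{-1}x}$ gives $x^\top V^{-1}x\le100(R'/T)^2$. The average of the left side over $x$ is at least
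$$\frac{\operatorname{tr}V^{-1}}{2D}\ge\frac1{2(1+T/D)}\ge\frac D{4T}.$$
Hence $R'\ge\sqrt{DT}/20$. ∎

### A.7 Proof of Proposition 4.8

**(a)** The regret bound is the standard one for independent arms [15, Theorem 9.1]. Suppose a policy uses $q$ expected unique candidates on $f=0$. Some candidate $x$ is then evaluated with probability at most $q/N$. On the objective $\mathbf 1_x$ the run is identical until $x$ is evaluated, so the expected regret is at least $T(1-q/N)$.

**(b)** Let $D=\lceil\varepsilon^{-2}\rceil$. Take a multiset $B\subseteq\{\pm D^{-1/2}\}^D$ of size $\operatorname{poly}(D)$ whose uniform element has 4-wise independent, unbiased coordinates [2]. Split $\mathbb R^{D^2}$ into $D$ orthogonal blocks and place a copy of $B$ in each. Use the linear kernel.

*Lower bound on $q_\varepsilon$.* Take $g=0$. Let $x$ be a uniform candidate, and let $e$ be a uniform signed basis vector of its block. Then $h=\langle8\varepsilon x+e/2,\cdot\rangle$ lies in $\mathcal L$.

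Fix a realization of a design of size $q$. We may assume $q\le D^2/32$. Let $P$ project onto the span of its candidates. Since $\mathbb Exx^\top=I/D^2$, with probability at least $1/2$ we have $\|Px\|^2\le2q/D^2\le1/16$.

Let $u=\sum_iw_i(x)z_i$, summed over the entries in the block of $x$. Averaged over $e$, the loss is at least
$$64\varepsilon^2\big(\langle u,x\rangle-1\big)^2+\frac{\|u-x\|^2}{4D}.$$
If $\langle u,x\rangle\le1/2$, this is at least $16\varepsilon^2$. Otherwise, on the event above, $\|u\|\ge1/(2\|Px\|)\ge2$. Then $\|u-x\|\ge\|u\|/2$, and the loss is at least $D/(128q)$. So (1) forces $q\ge D/(256\varepsilon^2)$.

*An adaptive policy.* Put $\delta=c\varepsilon/5$. A *draw* from block $i$ picks a uniform candidate $z$ there and averages $\lceil D/\delta^2\rceil$ evaluations into a value $y$. Let $\theta_i$ be the part of the parameter in that block. By 4-wise independence,
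$$E_i:=D\,\mathbb Ey^2\le\|\theta_i\|^2+\delta^2,\qquad\mathbb Ey^4\le3(\mathbb Ey^2)^2.$$
As in [3], a median of means of $Dy^2$ over $O(\log(N/\delta))$ draws estimates $E_i$ within a factor of two.

For $x$ in block $i$, the variable $D\langle x,z\rangle y$ has mean $f(x)$ and second moment at most $3E_i$. A median of means over $O((1+E_i/\delta^2)\log(N/\delta))$ fresh draws therefore estimates all values in the block within $\delta$. All estimates succeed together with probability at least $1-\delta$.

Since $\sum_iE_i\le1+D\delta^2$, the total number of draws can be capped at $O_c(\varepsilon^{-2}\log(1/\varepsilon))$. Playing the estimated maximizer then gives regret at most $4\delta T$ plus a term independent of $T$. This is at most $c\varepsilon T$ for large $T$.

**(c)** Let $K=\lfloor T^{1/3}\rfloor$. Take $K$ probes and $K$ targets. For $w$ in the probability simplex, give probe $i$ the value $-w_i$ and target $i$ the value $w_i/K$. This class is convex.

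Evaluate every probe $\lceil\sqrt T\rceil$ times, at a cost of at most $2\lceil\sqrt T\rceil$. Then play the target with the largest estimated $w_i$. The remaining expected regret is $O((T/K)\,T^{-1/4}\sqrt{\log K})=O(\sqrt T)$.

Now run a policy limited to $K/2$ unique candidates on the zero function. For some $i$, with probability at least $1/2$ it touches neither probe $i$ nor target $i$. On that event, its run is the same when $w$ is the $i$-th vertex of the simplex, and its regret is $T/K\ge T^{2/3}$.

For the symmetric example, add a candidate $o$ of value $-1$ to every function, and take the union of the class with its negative. The sign of $f(o)$ is found with error probability $1/T$ in $O(\log T)$ evaluations. If it is positive, then $o$ is optimal. Otherwise the policy above applies. The lower bound is unchanged, with $-\mathbf 1_o$ in place of the zero function. ∎
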